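# The Exact Envelope of Replica-Symmetry Breaking in the Sherrington-Kirkpatrick Model with Independent Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sherrington-Kirkpatrick model, with couplings of mean $J_0/N\ge0$ and variance $J^2/N$, is considered under i.i.d. random fields of finite variance, independent of the couplings. We determine the points of the plane $T>0$ versus $J_0$ at which some field distribution breaks replica symmetry in equilibrium. They are exactly those with $T<J$ and $J_0<J_0^*(T)$, where

$$(J/T)^2=v+\frac1{\kappa(v)},\qquad \frac{TJ_0^*}{J^2}=\kappa(v)=\frac{E\,\mathrm{sech}^4(\sqrt v z)}{E\,\mathrm{sech}^2(\sqrt v z)},\qquad v>0,$$

and $z$ is a standard Gaussian variable. At each of these points the symmetry is broken by a symmetric trimodal field of suitable dilution and large amplitude. Since $2/3<\kappa<1$, no field in this class breaks replica symmetry on or above the Nishimori line $TJ_0=J^2$, even though the gauge identities generally fail. The main step is the inequality $q\ge1-T/J_0$, which holds for $J_0>0$ at every global minimum of the replica-symmetric free energy. We also prove that this free energy errs by at most $9J^4/(4J_0^3)$, for all such fields and all $T\ge0$, and that the power of $J_0$ is optimal.

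## 1. Introduction

The Sherrington-Kirkpatrick (SK) model [1] is the basic mean-field model of a spin glass. Its replica-symmetric (RS) solution becomes unstable at the Almeida-Thouless (AT) line [2], below which Parisi's replica-symmetry breaking (RSB) is required [3]. A mean coupling $J_0>0$ normally works against RSB: the molecular field $J_0m$ polarizes the spins, and the AT temperature falls off rapidly with $J_0$.

Random fields complicate this picture, because they can cancel the molecular field on a finite fraction of the sites. The RS phase diagrams are known for Gaussian [4] and bimodal [5] fields. De Araújo, Nobre and da Costa [6] obtained them for the trimodal distribution

$$P(h)=p_0\,\delta(h)+\tfrac12(1-p_0)\,[\delta(h-h_0)+\delta(h+h_0)].\tag{1.1}$$

Their low-temperature formula for the AT line of the ferromagnet, Eq. (3.10) of Ref. [6], contains the term $\exp[-(J_0-h_0)^2/2J^2]$. This term does not decay if $h_0$ grows together with $J_0$. One may therefore wonder whether a well-chosen field keeps a strong ferromagnet glassy at temperatures of order $J$. More generally, how far into the plane $T$ versus $J_0$ can a random field push RSB, and which field pushes it farthest? As far as we know, this question has not been considered before.

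The closest earlier statement is due to Nishimori and Sherrington [7]. They used gauge symmetry [8] to exclude RSB on the Nishimori line, which here is $TJ_0=J^2$, and concluded that a mixed phase should lie below it. On that line the RS free energy is rigorously known for Bayes-optimal models [9]. These arguments need a field distribution matched to the temperature, $P(-h)=e^{-2h/T}P(h)$. No nonzero symmetric field satisfies this condition.

Away from gauge symmetry, the rigorous theory rests on the Parisi formula [10,11], which Chen [12] extended to $J_0>0$; see Ref. [13] for a related inference problem. In zero field, this has led to the location of the ferromagnetic boundary [14]. For $J_0=0$, AT instability implies RSB [15]. The converse was proved by Chen for a centered Gaussian field [16], and by Lopatto for a uniform field [17], following a partial result of Brennecke and Yau [18]. These criteria concern a given field acting on the spins. To answer our question, one must also control the molecular field that the ferromagnet selects, uniformly over all distributions and across first-order transitions.

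Here we obtain this control for i.i.d. fields of finite variance. We find the exact region accessible to RSB, and show that the family (1.1) already exhausts it. Section 2 introduces the model and states the known results that we use. In Section 3 we derive the boundary of the region (Theorem 1) and bound the error of the RS solution inside it (Theorem 2). Section 4 contains our conclusions.

## 2. The Model and Parisi Formalism

The Hamiltonian is

$$\mathcal H=-\sum_{i<j}J_{ij}S_iS_j-\sum_ih_iS_i,\qquad S_i=\pm1,\quad i=1,\dots,N.\tag{2.1}$$

The $J_{ij}$ are independent Gaussian variables of mean $J_0/N\ge0$ and variance $J^2/N>0$. The $h_i$ are independent copies of a variable $h$, and are independent of the couplings. By a *field distribution* we mean any law of $h$ with $Eh^2<\infty$; symmetry is not assumed. From now on $J=1$ and $\beta=1/T$. The symbol $E$ averages over $h$, over an independent standard Gaussian $z$, and over any Brownian motion that appears.

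Let $\mu$ be a probability measure on $[0,1]$, with distribution function $x_\mu(t)$. Let $\Phi_\mu(t,y)$ solve

$$\partial_t\Phi_\mu=-\frac{\beta^2}2\left[\partial_y^2\Phi_\mu+x_\mu(t)(\partial_y\Phi_\mu)^2\right],\qquad \Phi_\mu(1,y)=\ln2\cosh y.\tag{2.2}$$

For real $m$ define

$$G(m,\mu)=\frac{J_0}2m^2-T\,E\,\Phi_\mu(0,\beta h+\beta J_0m)+\frac\beta2\int_0^1t\,x_\mu(t)\,dt,\qquad F(m)=\max_\mu G(m,\mu).\tag{2.3}$$

The map $\mu\mapsto\Phi_\mu(0,y)$ is strictly convex for each $y$ [19]. The maximizer in (2.3), called the Parisi measure, is therefore unique.

Let $Z_m$ be the partition function with centered couplings and fields $h_i+J_0m$. The Parisi formula (for i.i.d. fields, see Chapter 14 of Ref. [11]) states that $-TN^{-1}E\ln Z_m$ tends to $F(m)-J_0m^2/2$. In particular, this function is concave in $m$ and in $T$. The limiting free energy per spin of (2.1) is

$$f=\min_mF(m).\tag{2.4}$$

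Chen [12] states (2.4) for Gaussian $h$. His argument applies in general, as follows. Up to a constant, the mean of the couplings contributes $-NJ_0M^2/2$ to $\mathcal H$, where $M=N^{-1}\sum_iS_i$. We have $M^2\ge2mM-m^2$, with equality at $m=M$. So the partition function is at least each of the terms $e^{-N\beta J_0m^2/2}Z_m$, and at most their sum over the $N+1$ values of $M$. The functions $N^{-1}\ln Z_m$ are $\beta J_0$-Lipschitz in $m$, and have variance $O(1/N)$ by the Efron-Stein inequality. They therefore converge in mean, uniformly on $[-1,1]$. This gives (2.4), and shows that $M$ concentrates near the minimizers of $F$.

We call these minimizers *equilibrium states*. For $J_0>0$ they lie in $[-1,1]$, by the same Lipschitz bound. For $J_0=0$ nothing depends on $m$. We say that $m$ *is RS* if its Parisi measure is a single atom.

For $\mu=\delta_q$, the functional $G$ reduces to the expression used in Ref. [6],

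$$g(m,q)=\frac{J_0}2m^2-\frac\beta4(1-q)^2-T\,E\ln2\cosh\xi,\qquad \xi=\xi(m,q)=\beta(h+J_0m+\sqrt q\,z).\tag{2.5}$$

Its derivatives are

$$\partial_mg=J_0(m-E\tanh\xi),\qquad \partial_m^2g=J_0(1-\beta J_0E\,\mathrm{sech}^2\xi),\qquad \partial_qg=\frac\beta2(E\tanh^2\xi-q).\tag{2.6}$$

We put

$$F_{\rm RS}(m)=\max_{0\le q\le1}g(m,q),\qquad f_{\rm RS}=\min_{m\in\mathbb R}F_{\rm RS}(m).\tag{2.7}$$

Thus $F\ge F_{\rm RS}$, with equality at $m$ exactly when $m$ is RS.

The maximum over $q$ is described by the Latała-Guerra lemma [11]. For $X=a+\sqrt vz$, with $a$ fixed and $v>0$,

$$(1-v\partial_v)E\tanh^2X=E[\tanh X\,(\tanh X-X\,\mathrm{sech}^2X)]+a\,E[\tanh X\,\mathrm{sech}^2X]>0.\tag{2.8}$$

Indeed, the first integrand is positive for $X\ne0$, and the last average has the sign of $a$. Hence $q^{-1}E\tanh^2\xi$ decreases strictly in $q>0$. By (2.6), $g(m,\cdot)$ has a unique maximizer $q(m)\in[0,1)$. It satisfies $q=E\tanh^2\xi$, and

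$$\mathrm{sign}\,[q(m)-q]=\mathrm{sign}\,[E\tanh^2\xi(m,q)-q]\qquad(0<q\le1).\tag{2.9}$$

To decide whether $m$ is RS, take $q=q(m)$ and use the directional derivative of the Parisi functional (Theorem 2 of Ref. [20]; see also Ref. [21]):

$$\frac d{d\epsilon}G\big(m,(1-\epsilon)\delta_q+\epsilon\mu\big)\Big|_{0^+}=-\frac\beta2\int_0^1[x_\mu(t)-\mathbf 1_{t\ge q}]\,[Q(t)-t]\,dt.\tag{2.10}$$

This formula holds for each value of $h$, with bounded difference quotients, and we have averaged it over $h$. Here $Q(t)=E[\partial_y\Phi_{\delta_q}(t,X_t)^2]$. For $t\le q$, the process is $X_t=\beta(h+J_0m+W_t)$, with $W$ a Brownian motion. For $t\ge q$, it is $X_t=Y_{\beta^2(t-q)}$, where

$$dY_r=\tanh Y_r\,dr+dW'_r,\qquad Y_0=X_q\overset{d}{=}\xi,\tag{2.11}$$

and $W'$ is another Brownian motion.

For $t\ge q$ one has $\partial_y\Phi_{\delta_q}=\tanh y$, while for $t<q$ Eq. (2.2) is the heat equation. Thus $Q(q)=q$. Itô's formula gives $Q'(t)=\beta^2E\,\mathrm{sech}^4X_t$ for $t>q$. Together with Jensen's inequality, it gives $Q'(t)\le\beta^2E\,\mathrm{sech}^4\xi$ for $t<q$. Two standard criteria follow.

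(i) *If $\beta^2E\,\mathrm{sech}^4Y_r\le1$ for all $r\ge0$, then $m$ is RS.* In this case $Q(t)-t$ is nonnegative before $q$ and nonpositive after it. So (2.10) is nonpositive for every $\mu$, and $G$ is concave in $\mu$.

(ii) *If $m$ is RS, then $\beta^2E\,\mathrm{sech}^4\xi\le1$.* Otherwise $Q(t)>t$ just above $q$, and (2.10) is positive when $\mu$ is an atom slightly above $q$.

We shall also use three elementary facts. A function is called *radially increasing* (or *decreasing*) if it is even and nondecreasing (or nonincreasing) in $|y|$.

(A) Multiplying a positive weight by a positive radially increasing function cannot lower the mean of a radially increasing function, nor raise the mean of a radially decreasing one. This is Chebyshev's association inequality.

(B) If $\psi\ge0$ is bounded and radially decreasing, so is $a\mapsto E\psi(a+\sqrt vz)$. It suffices to check this for indicators of symmetric intervals.

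(C) If a concave function lies above a differentiable function and touches it at an interior point, then it is differentiable there, with the same derivative.

## 3. Results and Discussion

We begin with a fixed molecular field, which amounts to the problem with $J_0=0$. For $v\ge0$ let

$$s(v)=E\,\mathrm{sech}^2(\sqrt vz),\qquad \kappa(v)=\frac{E\,\mathrm{sech}^4(\sqrt vz)}{s(v)}.\tag{3.1}$$

For $v>0$, $\kappa(v)$ is the mean of $\mathrm{sech}^2y$ under the weight $e^{-y^2/2v}\,\mathrm{sech}^2y$. Inequality (A) is strict when both functions are strictly monotone in $|y|$. So $\kappa$ decreases strictly and continuously from $\kappa(0)=1$ to $\kappa(\infty)=\int\mathrm{sech}^4/\int\mathrm{sech}^2=2/3$.

The following criterion involves the field distribution only through $q$. For a uniform field, and without the factor $\kappa$, it is the condition of Ref. [18]. Its proof follows the approach of Refs. [16,17], which apply correlation inequalities to the diffusion (2.11).

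**Lemma 1.** *Let $T>0$ and $q=q(m)$. If $\beta^2(1-q)\,\kappa(\beta^2q)\le1$, then $m$ is RS.*

*Proof.* If $q=0$, then $\beta\le1$ and (i) applies. Suppose now that $v=\beta^2q>0$. Write $\varphi_v$ for the centered Gaussian density of variance $v$, and put $a=\beta(h+J_0m)$.

The dynamics (2.11) commutes with reflection, and we only average even functions. We may therefore symmetrize the law of $Y_0$. Its density becomes $\rho_0=\varphi_vR$, where

$$R(y)=E\big[e^{-a^2/2v}\cosh(ay/v)\big]$$

is radially increasing.

The transition density of (2.11) from $u$ to $y$ is $e^{-r/2}\varphi_r(y-u)\cosh y/\cosh u$. Fix $r>0$, and set $c=v/(v+r)$ and $b=\sqrt{cr}$. Since $\varphi_r(y-u)\varphi_v(u)=\varphi_{v+r}(y)\varphi_{b^2}(u-cy)$, the density $\rho_r$ of $Y_r$ satisfies

$$\frac{\rho_r(y)}{\varphi_v(y)}=e^{-r/2}\,\frac{\varphi_{v+r}(y)}{\varphi_v(y)}\;\frac{\cosh y}{\cosh cy}\;U(cy)\,V(cy),\tag{3.2}$$

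where

$$U(y)=\cosh y\;E\,\mathrm{sech}(y+bz),\qquad V(y)=\frac{E[R(y+bz)\,\mathrm{sech}(y+bz)]}{E\,\mathrm{sech}(y+bz)}.$$

Every factor in (3.2) is radially increasing. This is clear for the two ratios. For $U$, averaging over $z$ and $-z$ gives

$$U(y)=E\,\frac{\cosh^2y\,\cosh bz}{\cosh^2y+\sinh^2bz}.$$

Finally, $V(y)$ is the mean of $R(u)$ under the weight $e^{-u^2/2b^2}\,\mathrm{sech}\,u\,\cosh(yu/b^2)$. Raising $|y|$ multiplies this weight by a radially increasing function of $u$, so (A) applies.

Thus $\rho_r/\varphi_v$ is radially increasing for every $r\ge0$. Applying (A) to the weight $\varphi_v\,\mathrm{sech}^2$, we get

$$E\,\mathrm{sech}^4Y_r\le\kappa(v)\,E\,\mathrm{sech}^2Y_r\le\kappa(v)(1-q).\tag{3.3}$$

The second inequality holds because $\tanh Y_r$ is a bounded martingale with $E\tanh^2Y_0=q$. Criterion (i) now applies. ∎

We next take $J_0>0$ and ask which values of $q$ the system can select.

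**Lemma 2.** *Let $T>0$ and $J_0>0$. For every field distribution, each global minimizer $m$ of $F_{\rm RS}$ satisfies*

$$\beta J_0\,[1-q(m)]\le1.\tag{3.4}$$

By (2.6), this says that $\partial_m^2g\ge0$ at fixed $q$. The second-derivative test does not give it. When $q(m)>0$, one has $F_{\rm RS}''=\partial_m^2g+(\partial_m\partial_qg)^2/|\partial_q^2g|$, so the response of $q$ helps to stabilize the state. We use instead a comparison with two other states that share a common value of $q$.

*Proof.* Suppose that (3.4) fails. Then $\bar q=1-T/J_0$ satisfies $\bar q>q(m)\ge0$. The function

$$D(m')=E\,\mathrm{sech}^2\xi(m',\bar q)$$

is continuous, and tends to zero as $|m'|\to\infty$. By (2.9), $D(m)>1-\bar q=T/J_0$. So $m$ lies in a bounded interval $(m_-,m_+)$ on which $D>T/J_0$, with $D(m_\pm)=T/J_0$.

At the endpoints, (2.9) gives $q(m_\pm)=\bar q$. Inside the interval, (2.6) shows that $g(\cdot,\bar q)$ is strictly concave. Therefore

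$$F_{\rm RS}(m)\ge g(m,\bar q)>\min_\pm g(m_\pm,\bar q)=\min_\pm F_{\rm RS}(m_\pm),$$

which contradicts the minimality of $m$. ∎

For $0<T<1$, define $J_0^*(T)$ as the solution $J_0>T$ of

$$TJ_0=\kappa\big(\beta^2(1-T/J_0)\big).\tag{3.5}$$

The solution exists and is unique. Indeed, as $J_0$ grows from $T$, the left side increases from $T^2<1$ to infinity, while the right side decreases from $1$.

**Theorem 1.** *Let $T>0$ and $J_0\ge0$.*

*(a) Suppose that $T\ge1$, or that $T<1$ and $J_0\ge J_0^*(T)$. Then, for every field distribution, $f=f_{\rm RS}$, the equilibrium states are exactly the global minimizers of $F_{\rm RS}$, and all of them are RS.*

*(b) Suppose that $T<1$ and $J_0<J_0^*(T)$. Then there is a $p_0\in(0,1)$ such that, for the trimodal distribution (1.1) with any sufficiently large $h_0$, no equilibrium state is RS and $f>f_{\rm RS}$.*

*Proof of (a).* For $T\ge1$, criterion (i) holds at every $m$, so $F=F_{\rm RS}$.

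In the other case, let $m$ minimize $F_{\rm RS}$ and put $q=q(m)$. Lemma 2 gives $q\ge1-T/J_0>0$. Since $\kappa$ decreases and $J_0\ge J_0^*$,

$$\beta^2(1-q)\,\kappa(\beta^2q)\le\frac{\kappa\big(\beta^2(1-T/J_0)\big)}{TJ_0}\le1.$$

By Lemma 1, $m$ is RS, so $F(m)=f_{\rm RS}$. As $F\ge F_{\rm RS}$ everywhere, $m$ minimizes $F$ and $f=f_{\rm RS}$.

Conversely, any minimizer $m'$ of $F$ has $F_{\rm RS}(m')\le F(m')=f_{\rm RS}$. So it minimizes $F_{\rm RS}$.

*Proof of (b).* Put $q^*=1-T/J_0^*$ and $v^*=\beta^2q^*$. Equation (3.5) reads $\beta^2(1-q^*)\kappa(v^*)=1$. The Gaussian Poincaré inequality, which is strict for the nonlinear function $\tanh$, gives

$$1-s(v^*)<v^*\kappa(v^*)\,s(v^*)=\frac{q^*}{1-q^*}\,s(v^*).$$

This means that $1-q^*<s(v^*)$. Also $\beta J_0(1-q^*)=J_0/J_0^*<1$. We can therefore choose $q_1\in(0,q^*)$, close to $q^*$, so that

$$p_0:=\frac{1-q_1}{s(\beta^2q_1)}<1,\qquad \beta J_0(1-q_1)<1,\qquad \beta^2(1-q_1)\,\kappa(\beta^2q_1)>1.\tag{3.6}$$

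Suppose that, with this $p_0$, there is an RS equilibrium state $m$ for each $h_0$ in a sequence tending to infinity. Put $q=q(m)$ and $H=J_0m$. The function $F$ lies above $g(\cdot,q)$ and touches it at $m$. Subtract the quadratic term from both and apply (C). This gives $\partial_mg(m,q)=F'(m)=0$, that is, $H=J_0E\tanh\xi$.

Pass to a subsequence along which $(H,q)$ converges. In the limit, the peaks at $\pm h_0$ give opposite contributions to $E\tanh\xi$, and none to the averages of powers of $\mathrm{sech}\,\xi$. With $\zeta=\beta(H+\sqrt qz)$, the limiting values obey

$$H=J_0p_0E\tanh\zeta,\qquad 1-q=p_0E\,\mathrm{sech}^2\zeta,\qquad \beta^2p_0E\,\mathrm{sech}^4\zeta\le1.\tag{3.7}$$

The last relation comes from (ii).

The second relation gives $q\ge1-p_0>0$ and, by (B), $[1-p_0s(\beta^2q)]/q\le1$. The left side of this inequality decreases strictly in $q$, by (2.8), and equals $1$ at $q_1$. Hence $q\ge q_1$.

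The first relation, together with (B) and the monotonicity of $s$, now gives

$$|H|\le\beta J_0p_0\,s(\beta^2q)\,|H|\le\beta J_0(1-q_1)\,|H|.$$

So $H=0$, and then $q=q_1$. The third relation in (3.7) becomes $\beta^2(1-q_1)\kappa(\beta^2q_1)\le1$, which contradicts (3.6).

Thus, for large $h_0$, no equilibrium state $m$ is RS, and $f=F(m)>F_{\rm RS}(m)\ge f_{\rm RS}$. ∎

With $v=\beta^2(1-T/J_0^*)$, the boundary (3.5) takes the parametric form

$$T^{-2}=v+\frac1{\kappa(v)},\qquad TJ_0^*=\kappa(v)\in\left(\tfrac23,1\right).\tag{3.8}$$

The expansion $\kappa(v)=1-v+4v^2+O(v^3)$ and the limit $\kappa(\infty)=2/3$ give its two ends:

$$J_0^*=1+(1-T)^2+O\big((1-T)^3\big)\quad(T\to1),\qquad J_0^*\sim\frac2{3T}\quad(T\to0).\tag{3.9}$$

The curve has a simple meaning in the model of Ref. [6]. Take $h_0\to\infty$ and $p_0=(1-q^*)/s(v^*)$. At $J_0=J_0^*$, the state $m=0$, $q=q^*$ then satisfies both the AT equality and the condition $\beta J_0(1-q)=1$ for the onset of magnetization. So (3.8) is traced out, as the dilution varies, by the point where these two lines cross.

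Since $TJ_0^*<1$, *every equilibrium state is RS when $TJ_0\ge1$, for every field distribution.* The possibility raised in the Introduction is therefore excluded: at large $J_0$, RSB is confined to $T\le(2/3+o(1))/J_0$.

Adding a uniform field $H_{\rm ext}$ only changes the field distribution. So, in region (a), the total field $H_{\rm ext}+J_0m$ never takes a value at which the model with centered couplings has RSB. If such values exist, the magnetization must jump across them as $H_{\rm ext}$ is swept.

The line $TJ_0=1$ also has a statistical reading. Suppose that signs $\tau_i$ are to be inferred from the data $J_{ij}\tau_i\tau_j$, using a prior proportional to $\exp\sum_ib_iS_i$. After the gauge transformation $S_i\to\tau_iS_i$, the posterior is the Gibbs measure of (2.1), with $\beta=J_0$ and $\beta h_i=b_i\tau_i$. The Nishimori identities require the prior to be correct. Theorem 1 shows that replica symmetry survives an incorrect prior, as long as the $b_i\tau_i$ are i.i.d., of finite variance and independent of the noise.

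As for the tricritical points of Ref. [6], consider those at which the coefficient $\Gamma=E(3\,\mathrm{sech}^4\xi-2\,\mathrm{sech}^2\xi)$ of that paper vanishes. They also satisfy $\beta J_0E\,\mathrm{sech}^2\xi=1$, so $\beta^2E\,\mathrm{sech}^4\xi=2/(3TJ_0)$. Such a point is AT-unstable precisely when $TJ_0<2/3$. For $J_0\ge J_0^*(T)$, on the other hand, the whole RS phase diagram obtained by global minimization is exact, including its first-order lines.

We turn finally to low temperatures, where RSB does occur, and ask how large its effect can be. As $T\to0$, $f$ tends to the ground-state energy per spin, which we denote by $f(0)$. Likewise $f_{\rm RS}$ tends to

$$f_{\rm RS}(0)=\min_m\left[\frac{J_0}2m^2-E\,|h+J_0m+z|\right].\tag{3.10}$$

To see this, note that $T\ln2\cosh\beta u$ differs from $|u|$ by at most $T\ln2$. Replacing $\sqrt q$ by $1$ then costs at most $1-q$, and $(1-q)-\beta(1-q)^2/4\le T$. For trimodal fields, (3.10) gives the zero-temperature equations of Ref. [6].

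**Theorem 2.** *For every field distribution, every $J_0>0$ and every $T\ge0$,*

$$0\le f-f_{\rm RS}\le\frac94\,\frac{\max(1-TJ_0,\,0)}{J_0^3}.\tag{3.11}$$

*For every sufficiently large $J_0$, there is a trimodal distribution (1.1) for which $f(0)-f_{\rm RS}(0)\ge1/(30J_0^3)$.*

*Proof.* By Theorem 1, the two free energies agree for $T\ge T_N=1/J_0$. By continuity, it is enough to prove (3.11) for $0<T<T_N$. We do so by comparing entropies.

Since $q(m)$ is the unique maximizer, $F_{\rm RS}(m)$ is differentiable in $T$. The RS entropy is

$$\sigma=-\partial_TF_{\rm RS}(m)=E\,\eta(\xi)-\frac{\beta^2}4(1-q)^2,\qquad \eta(y)=\ln2\cosh y-y\tanh y,\tag{3.12}$$

with $q=q(m)$. The function $\eta$ is radially decreasing, with values in $[0,\ln2]$.

By Lemma 2, $\sigma\ge-1/(4J_0^2)$ at every minimizer of $F_{\rm RS}$. The function $f_{\rm RS}$ is locally Lipschitz in $T>0$. Wherever it is differentiable, its derivative equals $-\sigma$ at any minimizer. Integration gives

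$$f_{\rm RS}(T)\ge f(T_N)-\frac{T_N-T}{4J_0^2}.\tag{3.13}$$

Now fix an equilibrium state $m$ at $T_N$, and let $\sigma_N$ be its entropy (3.12). As a function of temperature, $F(m)$ is concave, lies above $F_{\rm RS}(m)$, and touches it at $T_N$. By (C),

$$f(T)\le f(T_N)+(T_N-T)\,\sigma_N.\tag{3.14}$$

To bound $\sigma_N$, we claim that for every real $a$ and every $v\ge0$,

$$E\,\eta(a+\sqrt vz)\le E\,\mathrm{sech}^2(a+\sqrt vz)+e^{-v/2}.\tag{3.15}$$

The case $v=0$ is trivial. For $y>0$,

$$\eta(y)=\ln(1+e^{-2y})+\frac{2y}{e^{2y}+1}\le\frac{2y}{e^{2y}-1}+\frac{2y}{e^{2y}+1}=\frac y{\sinh y\cosh y}.$$

Since $\eta'(y)=-y\,\mathrm{sech}^2y$, it follows that

$$\int_0^y[\eta(u)-\mathrm{sech}^2u]\cosh u\,du=\eta(y)\sinh y-y\,\mathrm{sech}\,y\le0.\tag{3.16}$$

Suppose first that $|a|\le v$. The symmetrized density of $a+\sqrt vz$ is $w(y)\cosh y$, with $w(y)\propto e^{-y^2/2v}\cosh(ay/v)/\cosh y$. As observed in Ref. [17], $w$ is radially decreasing in this range. It is thus a mixture of indicators of symmetric intervals, and (3.16) gives (3.15) without its last term.

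If $|a|>v$, then (B) and the case just treated give

$$E\,\eta(a+\sqrt vz)\le E\,\mathrm{sech}^2(v+\sqrt vz)=e^{-v/2}E\,\mathrm{sech}(\sqrt vz)\le e^{-v/2}.$$

This proves (3.15).

At $T_N$ we have $\beta=J_0$. Lemma 2 gives $1-q\le J_0^{-2}$, and hence $v=\beta^2q\ge J_0^2-1$. Averaging (3.15) over the field, we obtain

$$\sigma_N\le(1-q)-\frac{J_0^2}4(1-q)^2+e^{(1-J_0^2)/2}\le\frac{3/4+2e^{-1/2}}{J_0^2}<\frac2{J_0^2}.$$

Together with (3.13) and (3.14), this proves (3.11).

For the last assertion, let $J_0$ be large and choose

$$T=\frac3{\pi^2J_0},\qquad q=1-\frac T{J_0},\qquad p_0=\frac{\sqrt{\pi q/2}}{J_0}.\tag{3.17}$$

The true entropy is nonnegative, so $f(0)\ge f(T)\ge\min_{|m|\le1}g(m,q)$. As $h_0\to\infty$, the function $g(m,q)+(1-p_0)h_0$ converges, uniformly for $|m|\le1$, to

$$g_\infty(m)=\frac{J_0}2m^2-\frac{(1-q)^2}{4T}-p_0T\,E\ln2\cosh\beta(J_0m+\sqrt qz).$$

The density of $\sqrt qz$ is at most $(2\pi q)^{-1/2}$. Hence $g_\infty''\ge J_0[1-2J_0p_0(2\pi q)^{-1/2}]=0$. Being even and convex, $g_\infty$ is smallest at $m=0$.

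The same density bound, together with $\int_{\mathbb R}T\ln(1+e^{-2\beta|u|})\,du=\pi^2T^2/12$, gives

$$g_\infty(0)\ge-\frac{(1-q)^2}{4T}-\frac q{J_0}-\frac{\pi^2T^2}{24J_0}.$$

On the other hand, taking $m=0$ in (3.10) gives $f_{\rm RS}(0)+(1-p_0)h_0\le-p_0E|z|=-\sqrt q/J_0$. Therefore

$$\liminf_{h_0\to\infty}\,[f(0)-f_{\rm RS}(0)]\ge\frac{\sqrt q-q}{J_0}-\frac{(1-q)^2}{4T}-\frac{\pi^2T^2}{24J_0}=\frac3{8\pi^2J_0^3}+O(J_0^{-5}).\tag{3.18}$$

Since $3/(8\pi^2)>1/30$, the proof is complete. ∎

## 4. Conclusion

We have determined where replica symmetry can be broken in the SK model, for $T>0$ and $J_0\ge0$, by an i.i.d. field of finite variance that is independent of the couplings. The region is $T<J$, $J_0<J_0^*(T)$. It lies strictly below the Nishimori line, and its boundary behaves as $T\sim2J^2/(3J_0)$ for large $J_0$. Trimodal fields of large amplitude reach every point of it. The dilution $p_0$ studied in Ref. [6] is thus enough to produce the extreme case.

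The restriction comes from the inequality $q\ge1-T/J_0$. Within the RS solution, a state with too many weakly polarized spins always has a higher free energy than some state with a different magnetization. The same inequality bounds the RS entropy from below by $-J^2/(4J_0^2)$. It also leads to the conclusion that the worst error of the RS ground-state energy, over all field distributions, is of exact order $J^4/J_0^3$ for large $J_0$.

Our results concern equilibrium states of the infinite-range model, with replica symmetry understood as a one-atom Parisi measure. Lemma 2 uses global minimality, so it says nothing about metastable states. The optimal constant in Theorem 2 also remains undetermined.

## References

[1] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).

[2] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[3] G. Parisi, Phys. Rev. Lett. **43**, 1754 (1979).

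[4] R. F. Soares, F. D. Nobre and J. R. L. de Almeida, Phys. Rev. B **50**, 6151 (1994).

[5] E. Nogueira Jr., F. D. Nobre, F. A. da Costa and S. Coutinho, Phys. Rev. E **57**, 5079 (1998).

[6] J. M. de Araújo, F. D. Nobre and F. A. da Costa, *Tricritical points in the Sherrington-Kirkpatrick model in the presence of discrete random fields*, arXiv:cond-mat/0005366.

[7] H. Nishimori and D. Sherrington, arXiv:cond-mat/0008139.

[8] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).

[9] M. Lelarge and L. Miolane, Probab. Theory Relat. Fields **173**, 859 (2019).

[10] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); M. Talagrand, Ann. Math. **163**, 221 (2006).

[11] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

[12] W.-K. Chen, *On the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction*, arXiv:1105.2604.

[13] F. Camilli, P. Contucci and E. Mingione, SciPost Phys. **12**, 125 (2022).

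[14] P. S. Dey and T. Kang, arXiv:2608.25362; Y. R. Pei, arXiv:2609.37479.

[15] F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[16] W.-K. Chen, Electron. Commun. Probab. **26** (2021), arXiv:2103.04802.

[17] P. Lopatto, *Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model*, arXiv:2604.11921.

[18] C. Brennecke and H.-T. Yau, J. Math. Phys. **63**, 073302 (2022).

[19] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[20] W.-K. Chen, *Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound*, arXiv:1501.06635.

[21] A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167**, 615 (2017).
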